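# A DISTRIBUTION-FREE ANALYTICITY BOUND FOR THE LEARNING CURVES OF DISCRIMINATION RULES WITH FEW PIVOTAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

An observation is *pivotal* for a decision if deleting it from the data changes that decision. Call a discrimination rule *k-stable* if no decision, on any data, has more than $k$ pivotal observations. It is shown that this condition on single deletions controls deletions of every order: the interactions of order $j$ have absolute sum at most $(50k)^j$. Consequently the Poissonized learning curve of a $k$-stable rule is analytic and bounded by a universal constant in a sector of half-angle $1/(50k)$, for every distribution. The angle cannot be increased beyond $\pi/(2k)$.

If, in addition, the probability of error has standard deviation at most $n^{-1/3}$ at sample sizes from $n/2$ on, then for large $n$ its value at any size $m\ge n$ can be forecast from $n$ observations with root-mean-square error at most $7n^{-(n/m)^{80k}/45}$. A lower bound of the same form, with $(n/m)^k$ in the exponent, holds for some $k$-stable rule once $n$ and $(m/n)^k$ are large. For fixed $k$, and under this variance condition, the forecasting horizon for the worst $k$-stable rule is therefore $n(\log n)^{\Theta(1/k)}$.

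*Key words and phrases.* Discrimination, distribution-free bound, stability, learning curve, extrapolation, sensitivity of Boolean functions.

## 1. Introduction.

A statistician observes a vector $X$ in $\mathbb R^d$ and must guess its state $\theta\in\{1,\dots,M\}$. The distribution of $(X,\theta)$ is unknown, but independent copies $(X_1,\theta_1),(X_2,\theta_2),\dots$ can be collected. Following Rogers and Wagner (1978), we attach independent uniform variables $Z,Z_1,Z_2,\dots$ to the observations, so that a rule may randomize, and write
$$D_n=((X_1,\theta_1,Z_1),\dots,(X_n,\theta_n,Z_n)).$$
A *rule* is a measurable procedure which produces a decision $\hat\theta$ from $X$, $Z$ and a data sequence of any finite length, including zero. Put
$$L_n=P\{\hat\theta\ne\theta\mid D_n\},\qquad R_n=EL_n .$$
The sequence $R_n$ is the *learning curve*.

Rogers and Wagner studied $k$-local rules, which consult only the $k$ observations nearest to $X$. They proved that the deleted estimate of $L_n$ has mean-square error $O(k/n)$ for every distribution. Their proof rests on one feature of these rules, which we take as a definition. An observation is *pivotal* if the decision changes when that observation alone is deleted. A rule is *$k$-stable*, for an integer $k\ge1$, if at most $k$ observations are pivotal, for every value of $(X,Z)$ and every data sequence. Nothing is assumed about adding an observation, and symmetry is not required.

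The class is much larger than that of local rules. It contains the stable compression schemes of size $k$ (Bousquet, Hanneke, Moran and Zhivotovskiy (2020)). By Carathéodory's theorem, the rule which chooses the state whose observations have the convex hull nearest to $X$ is $M(d+1)$-stable. There are also 3-stable rules whose decisions cannot be secured by retaining any bounded number of observations (Section 3).

Rogers and Wagner wanted to know the ultimate performance of a rule as well as its current performance, in order to judge whether more data are worth collecting. They observed that the ultimate performance cannot be estimated uniformly over distributions. Between the two lies the question studied here, which is what $D_n$ reveals about $R_m$ for a finite $m>n$. Deleting an observation chosen at random gives
$$|R_n-R_{n-1}|\le k/n \tag{1.1}$$
for a $k$-stable rule. This says nothing once $m$ is a large multiple of $n$.

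The theory of stability which grew out of their paper concerns the current error; see Devroye and Wagner (1979), Kearns and Ron (1999), Bousquet and Elisseeff (2002), and Feldman et al. (2026). In practice, learning curves are extrapolated by fitting a parametric form (Viering and Loog (2021)). The rigorous results known to us use a particular model. Snapp and Venkatesh (1998) expand the nearest neighbor risk for smooth densities, Kong and Valiant (2018) treat linear prediction, and the recent paper [23] treats the bias curve of ridge regression.

The closest statistical work is on the unseen species problem of Good and Toulmin (1956). Orlitsky, Suresh and Wu (2016) showed that its horizon is $n\log n$, and Polyanskiy and Wu (2019) found its minimax rates up to logarithmic factors. There the curve is explicitly a mixture of exponentials. No such representation is available for a general stable rule.

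The closest combinatorial work is on Boolean functions. Håstad (1986) and Mansour (1995) control the high-order behavior of functions with small certificates. Gopalan, Servedio, Tal and Wigderson (2016) and Huang (2019) do so when the sensitivity is bounded in *both* directions. Neither hypothesis follows from $k$-stability. Even the single nearest neighbor rule can be changed by adding any one of arbitrarily many points.

Does a bound on single deletions nevertheless force a learning curve to be smooth enough to extrapolate? It does. The curve is uniformly analytic, with no assumption on the distribution. Forecasting needs one further assumption, that the error probability varies little from sample to sample. Section 3 shows that this assumption cannot be omitted, and that the usual averaged form of stability is not enough.

## 2. Results.

We begin with the forecasting theorem. Its constants do not depend on $d$ or $M$.

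**THEOREM 2.1.** *Let the rule be $k$-stable, let $m\ge n$ and $\sigma\ge0$, and put*
$$\delta=\sigma+13k/\sqrt n,\qquad \alpha=(n/m)^{80k}/15 .$$
*There is a forecast $\hat R_m$, computed from $D_n$ and $\sigma$, such that*
$$\{E(\hat R_m-R_m)^2\}^{1/2}\le5\delta^{\alpha} \tag{2.1}$$
*for every distribution under which $\operatorname{Var}L_r\le\sigma^2$ for $n/2\le r\le n$.*

The proof depends on a theorem about set functions, which is the central result of the paper. Let $\Omega$ be a finite set and $f$ a real function on its subsets. For $T\subset S\subset\Omega$ define the *interaction*
$$\Delta_Tf(S)=\sum_{U\subset T}(-1)^{|T|-|U|}f(S\setminus U),$$
and let
$$A_j(f)=\max_S\sum_{T\subset S,\ |T|=j}|\Delta_Tf(S)| .$$
When $f$ takes values in $\{0,1\}$, $A_1(f)$ is the largest number of pivotal elements of any set.

**THEOREM 2.2.** *If $f$ takes values in $\{0,1\}$ and $A_1(f)\le k$, then*
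$$\sum_{j\ge1}A_j(f)(50k)^{-j}\le\frac1{18}. \tag{2.2}$$

PROOF. Write $A_j=A_j(f)$. We compare $f$ with a smoothed version $h$. The interactions of $h$ are small in mean square, and the interactions of $f$ are integers. A product rule connects the two.

Give the elements of $\Omega$ independent exponential lifetimes with mean one. Let $W$ be the set of those which have expired by time $1/(4k)$, so that each belongs to $W$ with probability $q=1-e^{-1/(4k)}$. Put
$$h(S)=Ef(S\setminus W).$$
As the elements of $S$ expire, the value of $f$ changes at rate at most $k$. Hence
$$|h(S)-f(S)|=P\{f(S\setminus W)\ne f(S)\}\le\tfrac14 . \tag{2.3}$$
(Pointwise noise stability of this kind was used by Gopalan, Nisan, Servedio, Talwar and Wigderson (2016).)

For fixed $W$, the $T$-interaction of the function $S\mapsto f(S\setminus W)$ is zero if $T$ meets $W$, and is $\Delta_Tf(S\setminus W)$ otherwise. Summing over $T$ and averaging over $W$ gives
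$$A_j(h)\le A_j . \tag{2.4}$$

Next let $x_i=I_{[i\in W]}$. Conditioning on $U\subset W$ gives $W$ the law of $W\cup U$, so
$$h(S\setminus U)=E\Big[f(S\setminus W)\prod_{i\in U}(x_i/q)\Big].$$
It follows that
$$\Delta_Th(S)=E[f(S\setminus W)\chi_T],\qquad \chi_T=\prod_{i\in T}(x_i/q-1).$$
The $\chi_T$ are orthogonal, and $E\chi_T^2=((1-q)/q)^{|T|}\le(4k)^{|T|}$. By (2.3) the variance of $f(S\setminus W)$ is at most $3/16$. Bessel's inequality therefore gives, for $j\ge1$,
$$\sum_{T\subset S,\ |T|=j}(\Delta_Th(S))^2\le\tfrac3{16}(4k)^j . \tag{2.5}$$

For any two set functions $u$ and $v$,
$$\Delta_T(uv)(S)=\sum_{U\subset T}\Delta_Uu(S)\,\Delta_{T\setminus U}v(S\setminus U).$$
This is immediate when $|T|=1$ and follows in general by induction. Fix $S$ and a nonempty $T\subset S$. Let $[u,v]_T$ be the part of the sum in which $U$ is neither $\emptyset$ nor $T$, so that
$$\Delta_T(uv)(S)=u(S)\Delta_Tv(S)+v(S\setminus T)\Delta_Tu(S)+[u,v]_T . \tag{2.6}$$
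If $u,v\in\{f,h\}$, then summing first over $T\setminus U$ and then over $U$, and using (2.4), we obtain
$$\sum_{T\subset S,\ |T|=j}|[u,v]_T|\le\sum_{i=1}^{j-1}A_iA_{j-i}. \tag{2.7}$$

Apply (2.6) to the two identities $f^2=f$ and $fh=hf$. The results are
$$(1-f(S)-f(S\setminus T))\,\Delta_Tf(S)=[f,f]_T \tag{2.8}$$
and
$$(h(S\setminus T)-h(S))\,\Delta_Tf(S)=(f(S\setminus T)-f(S))\,\Delta_Th(S)+[h,f]_T-[f,h]_T . \tag{2.9}$$

Let $a=|\Delta_Tf(S)|$ and $y=|\Delta_Th(S)|$. If $f(S\setminus T)=f(S)$, then (2.8) gives $a=|[f,f]_T|$. Otherwise $|h(S\setminus T)-h(S)|\ge\frac12$ by (2.3), and (2.9) gives
$$a\le2y+2|[h,f]_T|+2|[f,h]_T| .$$
Since $a$ is an integer, either $a=0$ or
$$2y\le a/2+2y^2/a\le a/2+2y^2 .$$
In every case, then,
$$a\le4y^2+|[f,f]_T|+4|[h,f]_T|+4|[f,h]_T| .$$
Sum over $|T|=j$, use (2.5) and (2.7), and maximize over $S$:
$$A_j\le\tfrac34(4k)^j+9\sum_{i=1}^{j-1}A_iA_{j-i}. \tag{2.10}$$

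Finally let $s_J=\sum_{j=1}^JA_j(50k)^{-j}$, with $s_0=0$. Using $A_1\le k$ for the first term and (2.10) for the others,
$$s_J\le\frac1{50}+\frac34\cdot\frac{(0.08)^2}{0.92}+9s_{J-1}^2\le\frac1{36}+9s_{J-1}^2 .$$
By induction $s_J\le1/18$ for all $J$. ∎

The *Poissonized learning curve* is the entire function
$$R(\lambda)=\sum_{r\ge0}e^{-\lambda}\lambda^rR_r/r! .$$
For an arbitrary rule, the evident bound on $|R(\lambda)|$ is $\exp(|\lambda|-\operatorname{Re}\lambda)$, which grows exponentially along every ray but the positive axis. Stability removes this growth in a sector.

**THEOREM 2.3.** *For every $k$-stable rule, every distribution and every $\lambda>0$,*
$$|R(\lambda e^{i\phi})-R(\lambda)|\le\tfrac1{18}\qquad\text{for } |\phi|\le1/(50k), \tag{2.11}$$
*and $|\lambda^jR^{(j)}(\lambda)|\le j!\,(50k)^j/18$ for all $j\ge1$.*

PROOF. Let $\nu$ be an independent Poisson variable with mean $\lambda$, and let $\Omega=\{1,\dots,\nu\}$. Let $f(S)$ be the indicator that the rule errs on $(X,\theta,Z)$ when given the observations indexed by $S$, in their original order. A change in $f$ requires a change in the decision, so $A_1(f)\le k$.

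Let $W$ contain each element of $\Omega$ independently with probability $z$. The observations outside $W$ form a sample of Poisson size with mean $\lambda(1-z)$. Möbius inversion gives $f(\Omega\setminus W)=\sum_{T\subset W}\Delta_Tf(\Omega)$. Therefore, for $0\le z\le1/(50k)$,
$$R(\lambda(1-z))=R(\lambda)+\sum_{j\ge1}b_jz^j,\qquad b_j=E\sum_{|T|=j}\Delta_Tf(\Omega).$$
Theorem 2.2 justifies the interchange of sum and expectation, and gives $\sum_j|b_j|(50k)^{-j}\le1/18$. The identity thus holds for all complex $z$ with $|z|\le1/(50k)$. The derivative bound follows from the bound on $b_j$, and (2.11) follows on taking $z=1-e^{i\phi}$. ∎

PROOF OF THEOREM 2.1. If $\delta>e^{-5}$ the right side of (2.1) exceeds one, and a constant forecast will do. Assume that $\delta\le e^{-5}$, and put $\kappa=80k$. Then $n\ge2\kappa$.

We first compare the two learning curves. For integers $a<b$,
$$|R_a-R_b|\le2k(b-a)/b .$$
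This follows from (1.1) when $a\ge b/2$ and is trivial otherwise. With $\nu$ Poisson of mean $\lambda\ge1$ and $r=\lceil\lambda\rceil$, we conclude that
$$|R(\lambda)-R_r|\le2kE|\nu-r|/r\le4k/\sqrt\lambda . \tag{2.12}$$

Let $\Lambda=n(1-1/\kappa)$ and $G(v)=R(\Lambda v^{-1/\kappa})$, with the principal branch of the power. Since $\pi/(2\kappa)<1/(50k)$, Theorem 2.3 shows that $|G(v)|\le19/18$ for $\operatorname{Re}v\ge0$, $v\ne0$. We wish to estimate $R(m)=G(w)$, where
$$w=(\Lambda/m)^\kappa,\qquad \tfrac13(n/m)^\kappa\le w<1 .$$

Set $p=\lfloor\frac15\log(1/\delta)\rfloor\ge1$. For $0\le i\le p$ put
$$v_i=1+i/p,\qquad \lambda_i=\Lambda v_i^{-1/\kappa},\qquad r_i=\lceil\lambda_i\rceil .$$
Then $\lambda_i\ge0.97n$ and $n-r_i\ge n/(2\kappa)$. Let $H_i$ be the holdout estimate which builds the rule from the first $r_i$ observations and tests it on the remaining $n-r_i$. We have
$$E(H_i-L_{r_i})^2\le\frac1{4(n-r_i)}\le\frac{40k}n .$$
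Together with the variance assumption and (2.12), this gives
$$\{E(H_i-G(v_i))^2\}^{1/2}\le(40k/n)^{1/2}+\sigma+4.1k/\sqrt n\le\delta . \tag{2.13}$$

We now use the classical device of interpolating with a Blaschke product. Define
$$\Phi(v)=\prod_{i=0}^p\frac{v-v_i}{v+v_i},\qquad c_i=\frac{2w\,\Phi(w)}{(w^2-v_i^2)\,\Phi'(v_i)},\qquad \hat R_m=\sum_{i=0}^pc_iH_i .$$
The residues of
$$\frac{2w\,\Phi(w)\,G(v)}{(v^2-w^2)\,\Phi(v)}$$
in the right half-plane add up to $G(w)-\sum_ic_iG(v_i)$. This function is $O(|v|^{-2})$ at infinity and bounded near zero, so the contour of integration may be taken to be the imaginary axis. On that axis $|\Phi|=1$, and $\int_{-\infty}^\infty2w(y^2+w^2)^{-1}dy=2\pi$. Using $(1-x)/(1+x)\le e^{-2x}$ for $0\le x<1$, and $v_i\le2$, we get
$$\Big|G(w)-\sum_ic_iG(v_i)\Big|\le\tfrac{19}{18}|\Phi(w)|\le\tfrac{19}{18}e^{-w(p+1)}\le\tfrac{19}{18}\delta^{w/5}. \tag{2.14}$$

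It remains to bound the coefficients. Since $|\Phi(w)|\le(v_i-w)/(v_i+w)$ and $(v_i+w)^2\ge4w$, we have $|c_i|\le1/(2|\Phi'(v_i)|)$. Also
$$|\Phi'(v_i)|\ge4^{-p-1}\,i!\,(p-i)!\,p^{-p}.$$
Thus
$$\sum_i|c_i|\le2\cdot8^pp^p/p!\le2(8e)^p\le2\delta^{-4/5}. \tag{2.15}$$
Minkowski's inequality, (2.13)–(2.15), and (2.12) with $\lambda=m$ now bound the left side of (2.1) by
$$2\delta^{1/5}+\tfrac{19}{18}\delta^{w/5}+\delta .$$
As $\alpha\le w/5\le1/5$, this is at most $5\delta^\alpha$. ∎

The variance assumption has a simple sufficient condition. Let $p_i$ be the conditional probability, given $D_r$, that observation $i$ is pivotal for $(X,Z)$. Then $\sum_ip_i\le k$, and deleting observation $i$ changes $L_r$ by at most $p_i$. The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ whenever $F$ is a function of independent variables and $F_i$ does not depend on the $i$th (Boucheron, Lugosi and Massart (2013), Theorem 3.1). Hence
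$$\operatorname{Var}L_r\le E\sum_ip_i^2\le kE\max_ip_i . \tag{2.16}$$
So it is enough that no single observation be pivotal for a large share of future decisions.

For a given rule, let $\mathcal P_n$ be the class of distributions with $\operatorname{Var}L_r\le n^{-2/3}$ for all $r\ge n/2$. The next theorem shows that $n/m$ must enter (2.1) through a power proportional to $k$, whatever forecast is used.

**THEOREM 2.4.** *There are absolute constants $c,C>0$ with the following property. For every $k$ there is a $k$-stable rule, with $d=1$ and $M=2$, such that if $n\ge n_0(k)$ and $(m/n)^k\ge C$, then every function $F$ of $D_n$ satisfies*
$$\sup_{\mathcal P_n}\{E(F-R_m)^2\}^{1/2}\ge c\,n^{-C(n/m)^k}. \tag{2.17}$$
*The same holds with $L_m$ in place of $R_m$.*

PROOF. Encode as distinct real numbers all quadruples $(\gamma,b,j,s)$, where $\gamma$ and $b$ are positive integers, $1\le j\le k$, and $s\in\{0,1\}$. We call these coordinates the cell, the bucket, the position and the bit. If $X$ lies in cell $\gamma$, the rule decides 2 when, for some $b$, the data contain points
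$$(\gamma,b,1,s_1),\dots,(\gamma,b,k,s_k)\quad\text{with } s_1+\dots+s_k \text{ odd}.$$
In all other cases it decides 1. A decision 1 has no pivotal observations, and a decision 2 has at most $k$. So the rule is $k$-stable.

Put $t=m/n$, suppose that $t^k\ge10^4$, and let
$$\ell=\lceil\log m\rceil,\quad u=\min(t^k,\ell),\quad J=8\ell,$$
$$B=\lceil u\ell^{k+1}\rceil,\quad N=\lceil m\ell/(kB)\rceil,\quad a=1/(kBN).$$
Limits below are taken as $n\to\infty$ with $k$ fixed, and are uniform in $m$. In particular $u\ge10^4$ eventually, $N=m^{1-o(1)}$, $N\le m$, $ma\sim1/\ell$, and $B(ma)^k\sim u\ell$.

We use $N$ cells with $B$ buckets each. One bit is fixed at each position of each bucket. The vector $X$ is uniform on the resulting $kBN$ points, and $\theta=2$ always. An observation can be pivotal only for its own cell, so (2.16) gives $\operatorname{Var}L_r\le k/N$ for all $r$. For large $n$, all these distributions belong to $\mathcal P_n$.

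Call a bucket *live* if its bits have odd sum, and *complete* if all $k$ of its positions occur in the data. The rule errs exactly when the cell of $X$ has no complete live bucket. Let $Q_r$ be the number of complete buckets in a given cell after $r$ observations. Its law does not depend on the bits.

Any $i$ specified points all occur among $r$ observations with probability at most $(ra)^i$. Since $B(na)^k\le(1+o(1))\ell$,
$$P\{Q_n\ge J\}\le\binom BJ(na)^{kJ}\le\big(eB(na)^k/J\big)^J\le2^{-J}\le m^{-5}. \tag{2.18}$$
The probability that each position of a bucket occurs exactly once in $D_m$ is $(1-o(1))(ma)^k$. Hence $EQ_m\sim u\ell$, while $EQ_m(Q_m-1)\le B^2(ma)^{2k}\sim(u\ell)^2$. By Chebyshev's inequality,
$$P\{u\ell/2\le Q_m\le2u\ell\}\ge\tfrac12 . \tag{2.19}$$

We choose the bits from one of two priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999). Let
$$K(\omega)=\sum_{|l|<J}(1-|l|/J)e^{il\omega}\ge0$$
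be the Fejér kernel. Under the prior $\pm$, each cell independently receives $\xi=\cos^2(\omega/2)$, where $\omega$ has density
$$K(\omega)(1\pm\cos2J\omega)/(2\pi)\qquad\text{on }[-\pi,\pi].$$
Its buckets are then independently made live with probability $1-\xi$. The bits of each bucket are chosen uniformly, subject to the required parity.

Let $Y_s+s$ be binomial with parameters $2s$ and $\frac12$. Then $\cos^{2s}(\omega/2)=Ee^{i\omega Y_s}$, and so
$$\psi(s):=E_+\xi^s-E_-\xi^s=E\Big(1-\frac{\big||Y_s|-2J\big|}{J}\Big)_+\ge0 . \tag{2.20}$$
In particular, $\psi(s)=0$ for $s\le J$.

Condition on the cells, buckets and positions which occur in $D_n$. The observed bits of incomplete buckets are independent fair bits, independent of all the other observed bits. If a cell has $Q$ complete buckets, the joint law of their bits depends only on the first $Q$ moments of $\xi$. By (2.18), the two marginal laws of $D_n$ therefore differ in total variation by at most $Nm^{-5}\le m^{-4}$.

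The prior mean of $R_m$ is $E_\pm\xi^{Q_m}$, with $Q_m$ independent of $\xi$. The two prior means thus differ by $\Gamma=E\psi(Q_m)$. For integers $|l|\le s/2$,
$$P\{Y_s=l\}=P\{Y_s=0\}\prod_{i=1}^{|l|}\Big(1+\frac{2i-1}{s-i+1}\Big)^{-1}\ge\frac1{2\sqrt s}\,e^{-2l^2/s}.$$
If $u\ell/2\le s\le2u\ell$, then $3J\le s/2$ and $J\ge\sqrt s$. The weights in (2.20) are supported on $|l|\le3J$ and sum to $2J$. For these $s$, then,
$$\psi(s)\ge Js^{-1/2}e^{-18J^2/s}\ge e^{-2304\ell/u}.$$
By (2.19), $\Gamma\ge\frac12e^{-2304\ell/u}$. Since $u\ge10^4$, this exceeds $m^{-1/4}$ for large $n$. Since $\ell/u\le2+t^{-k}\log n$, we also have
$$\Gamma\ge c'n^{-2304/t^k} \tag{2.21}$$
for an absolute constant $c'>0$.

Under either prior, $R_m$ is an average over the cells of $N$ independent variables in $[0,1]$. Moreover $\operatorname{Var}L_m\le k/N$ for each distribution, and $N^{-1/2}=o(\Gamma)$. Hence both $R_m$ and $L_m$ lie within $\Gamma/4$ of the prior mean with probability $1-o(1)$.

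Consider the test which selects the prior whose mean is nearer to $F$. Its two error probabilities add to at least $1-m^{-4}$. Under one of the priors, therefore, $F$ misses both targets by at least $\Gamma/4$ with probability at least $\frac12-o(1)$. With (2.21) this proves the theorem, for $C=10^4$. ∎

We record two consequences.

**COROLLARY 1.** *Fix $k$. For every $k$-stable rule, all large $n$ and all $m\ge n$,*
$$\sup_{\mathcal P_n}\{E(\hat R_m-L_m)^2\}^{1/2}\le7n^{-(n/m)^{80k}/45}.$$
*The bound tends to zero if $m=o(n(\log n)^{1/(80k)})$. For some $k$-stable rule, no forecast of $L_m$ is uniformly consistent on $\mathcal P_n$ if $m\ge n(\log n)^{1/k}$.*

For the first assertion take $\sigma=n^{-1/3}$ in Theorem 2.1, so that $\delta\le2n^{-1/3}$ eventually, and add the standard deviation of $L_m$. The last assertion follows from Theorem 2.4.

**COROLLARY 2.** *For any decision of a $k$-stable rule, on any data, at most $(50k)^j/18$ sets of $j$ observations are minimal among the sets whose deletion changes that decision.*

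Indeed, if $f$ indicates agreement with the original decision, each such set has interaction $\pm1$.

## 3. Remarks.

The dependence on $k$ in Theorems 2.2 and 2.3 has the right order. Take the rule of Theorem 2.4, and data consisting of $j$ complete live buckets in the cell of $X$, with each position occurring once. There are $k^j$ minimal sets of size $j$, so $A_j\ge k^j$. If instead $X$ is uniform on one cell of $B$ live buckets, and $\theta=2$, then
$$R(\lambda)=\{1-(1-e^{-\lambda/(kB)})^k\}^B .$$
As $B\to\infty$, $R(kB^{1-1/k}z)\to\exp(-z^k)$ for each complex $z$. Hence no uniform bound holds in a sector of half-angle greater than $\pi/(2k)$. We have not determined the best constant in the angle, or the exact power of $\log n$ in the horizon. Theorem 2.4 concerns the worst $k$-stable rule, and a particular rule may allow a longer forecast.

Some restriction like the variance assumption is necessary. The rule which returns the state of the observation with the smallest $X_i\in\mathbb R$ (the earliest, in case of ties) is 1-stable. Compare the distribution concentrated at $(X,\theta)=(1,2)$ with the one which moves mass $1/(2n)$ to $(0,1)$. The two laws of $D_n$ are within total variation $\frac12$. Yet for every $m\ge n$ the values of $R_m$ differ by at least $\frac12(1-e^{-1/2})$.

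Stability is usually defined by an average, and the bound of Rogers and Wagner needs only $\sum_ip_i\le k$. This weaker condition does not permit a forecast to any fixed multiple of $n$ greater than one. The following example adapts the use of linear algebra over finite fields in Gastpar, Nachum, Shafer and Weinberger (2024).

Identify the nonnegative integers with binary vectors, and treat other values of $X$ as the zero vector. Let $\rho_r$ be the rank of $X_1,\dots,X_r$ over the field of two elements. Decide 1 if $Z\ge\rho_r/r$, and 2 otherwise. One deletion changes $\rho_r/r$ by at most $1/r$. Thus $p_i\le1/r$ for all data, and $\operatorname{Var}L_r\le1/r$. If $\theta=2$ always, then $L_r=1-\rho_r/r$.

Let $m=\lceil(1+\varepsilon)n\rceil$. Take $X$ uniform either on all binary vectors of length $2m$, or on a uniformly chosen subspace of dimension $n+\lceil\sqrt n\,\rceil$. In both cases the first $n$ observations are linearly independent except with probability at most $2^{-\sqrt n}$. Given that event, they are uniform over the independent $n$-tuples. The cases cannot be told apart, although $R_m\to0$ in the first and $R_m\ge\varepsilon/(1+\varepsilon)-o(1)$ in the second.

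Theorem 2.2 does not reduce to the case of small certificates. Fix a tournament on the possible observations, and decide 1 if some observation beats all the others. When there is a winner, only the winner can be pivotal. When there is none, a pivotal observation is the sole obstacle for some other observation. If $s$ observations each have exactly one obstacle, then $\binom s2\le s$, so the rule is 3-stable. But for every $j$ there is a finite tournament in which any $j$ vertices are all beaten by some other vertex (Erdős (1963)). With that tournament as data there is no winner, and yet any $j$ observations belong to a subset which has one.

The proof of Theorem 2.2 needs only (2.3). Without the assumption $A_1\le k$, the recursion (2.10) still holds for every $j\ge1$, and gives (2.2) with $112k$ in place of $50k$. Thus three properties of a Boolean set function are equivalent, up to constant factors in $k$, when each is required at every set:

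(a) at most $k$ elements are pivotal;

(b) the value survives random deletion at rate $1/(4k)$ with probability at least $\frac34$;

(c) the interactions of each order $j$ have absolute sum at most $k^j$.

Finally, a finite set of states is not essential. Suppose a predictor with arbitrary values has at most $k$ pivotal observations, and its loss $g$ lies in $[0,1]$. Then $g=\int_0^1I_{[g>s]}\,ds$, and Theorem 2.2 applies to each indicator. Theorems 2.1 and 2.3 therefore hold for its expected loss, with the same constants.
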